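\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rea}{\operatorname{Re}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A parity rule for endpoint conditions in linear-quadratic turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremals of a controllable linear-quadratic problem are smooth, so one may try to select them by endpoint values of the control and of its derivatives. Whether this produces an exponential turnpike depends in general on the weights. We ask which conditions work for all weights. With one input and $n$ states, the derivatives of the flat output with orders in a finite set $K$ can be prescribed, with an exponential turnpike, for every positive definite quadratic cost in $(x,u)$ if and only if $|K|+\min(g_+,g_-)\leq n$. Here $g_+$ and $g_-$ count the orders of each parity that are missing between $\min K$ and $\max K$. The problem with these derivatives prescribed at both ends is then solvable on every horizon. If state-control cross terms are excluded, the threshold improves by at most one, and we determine exactly when it does for drifts with real spectrum. With several inputs and cross terms allowed, we again classify the sets of derivatives that always work. We also prove that the only systems of $n$ linear initial conditions that always work are $\phi(\frac{\dd}{\dd t})x(0)=\eta$, where $\phi$ is a scalar polynomial without zeros in the open left half-plane.
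\end{abstract}

\section{Introduction}
\subsection{Main objective}

Consider a controllable system $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$, and a quadratic cost on $[0,T]$. In terms of a flat output $y$, the extremals solve a constant-coefficient equation $\cE(D)y=0$, where $D=\frac{\dd}{\dd t}$. Fliess, Lobry and Tr\'elat \cite{FLT} derive the exponential turnpike from two hypotheses on this equation: $\cE$ is hyperbolic, and the endpoint conditions are admissible, that is, nondegenerate on the stable and unstable modes. They observe \cite[Remark 3.10]{FLT} that the conditions may involve $u$ and its derivatives, as long as admissibility holds.

Admissibility is a joint property of the conditions and the weights. In practice the conditions come from the task, while the weights are tuned afterwards. This suggests the following question.
\begin{quote}
\emph{Which derivatives of the flat output can be prescribed at the endpoints, with an exponential turnpike, whatever the weights?}
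\end{quote}
The state is one such choice, but there are many others, and counting conditions does not identify them. For the triple integrator one can always prescribe $(x_2,u,\dot u)$, whereas prescribing $(x_1,u,\dot u)$ can force the extremal to grow exponentially with $T$.

The answer depends on the \emph{gaps} of the set $K$ of prescribed orders, which are the integers missing between $\min K$ and $\max K$. Let $g_+$ be the number of gaps with the parity of $\max K$, and $g_-$ the number of other gaps. We prove the following.
\begin{itemize}
\item For $m=1$, the set $K$ works for every positive definite cost in $(x,u)$ if and only if
\begin{equation}\label{rule}
|K|+\min(g_+,g_-)\leq n .
\end{equation}
Thus $n$ conditions always work exactly when all their gaps have the same parity. Under \eqref{rule}, the problem with $K$ at both ends is solvable for every $T>0$ (Theorem~\ref{mainth}).
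\item For $m\geq2$, this rule survives only when a single component of $y$ is involved. Otherwise the prescribed derivatives must be coordinates of one vector $x^{(k)}$. Among all systems of $n$ linear initial conditions, only those on a scalar filter $\phi(D)x$ of the state can work for every positive definite cost (Theorems~\ref{mainth} and~\ref{rigidth}).
\item For $m=1$ and costs $x^\top Qx+Ru^2$, the bound $n$ in \eqref{rule} improves at most to $n+1$. When $A$ has real spectrum and $Q>0$, it does so exactly when the two largest elements of $K$ differ by at least $3$, or differ by $2$ with $g_+\geq g_-$ (Theorem~\ref{kalmanth}).
\end{itemize}

\subsection{Bibliographical comments}

\paragraph{Turnpikes and flatness.}
The Hamiltonian proof of the exponential turnpike is given in \cite{TZ}. In the flat setting, \cite{FLT} assumes admissibility, discusses it for prescribed states, and works it out for the double integrator. Join, Delaleau and Fliess \cite{JDF} prescribe consecutive derivatives and prove solvability outside a discrete set of horizons. They reach the control by raising the order of the Lagrangian. Here the Lagrangian is left unchanged. We know of no earlier classification of the conditions that are admissible for all weights.

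\paragraph{Total positivity.}
For $m=1$ and $|K|=n$, the admissibility determinant is a Schur polynomial in the stable roots. When the gaps have the same parity, it reduces to a minor of the Hurwitz matrix. Asner \cite{Asner} and Kemperman \cite{Kemperman} proved that this matrix is totally nonnegative, and Kemperman identified its positive minors (see also \cite{Holtz}). The half-line part of Proposition~\ref{unmixedprop} is therefore a form of their result. Our moment proof also covers finite horizons and the additional sets of Theorem~\ref{kalmanth}. The phase count in Lemma~\ref{phaselem} is of the classical Hermite-Biehler type. Schur polynomials with no nontrivial real zero are classified in \cite{KT}.

\paragraph{Interpolation and elliptic problems.}
Prescribing nonconsecutive derivatives of a polynomial is the subject of Birkhoff interpolation, where parity conditions also occur \cite{LJR}. Admissibility is the one-dimensional form of the Lopatinskii condition, and boundary conditions that suit every elliptic operator were considered by H\"ormander \cite{Hormander}. For $m=1$, the operators considered here are real and even, and our argument relies on both properties.

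\paragraph{Inverse optimality.}
Every stabilizing feedback is optimal for some cost with cross terms \cite{KJ}. Without cross terms, optimal feedbacks obey Kalman's frequency inequality \cite{Kalman}. The construction in Lemma~\ref{killlem} is an instance of eigenstructure assignment \cite{Moore}.

\subsection{Structure of the article}
Section~\ref{triple} treats the triple integrator. Section~\ref{tracesec} reduces the question to the stable extremals. Section~\ref{momentsec} proves the positive results, and Section~\ref{sparsesec} constructs the obstructions. The classification theorems are proved in Section~\ref{mainsec}.

\section{A motivating example: the triple integrator}\label{triple}

Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with flat output $y=x_1$. Assume that $u^2$ has coefficient $1$ in the cost and that $\cE$ is hyperbolic. Then $\cE(s)=p(s)p(-s)$, where $p=s^3+a_1s^2+a_2s+a_3$ is Hurwitz, meaning that all its zeros have negative real part. The decaying extremals solve $p(D)y=0$, so they satisfy
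\[
u=-a_3x_1-a_2x_2-a_1x_3,\qquad \dot u=a_1a_3x_1+(a_1a_2-a_3)x_2+(a_1^2-a_2)x_3 .
\]
Three initial conditions are admissible when their determinant with respect to $(x_1,x_2,x_3)$ is nonzero. Up to sign, one finds
\[
\begin{array}{c|c|c|c}
\text{prescribed} & K & \text{gaps} & \text{determinant}\\ \hline
(x_1,x_3,\dot u) & \{0,2,4\} & 1,3 & a_1a_2-a_3\\
(x_2,u,\dot u) & \{1,3,4\} & 2 & a_2a_3\\
(x_1,x_2,\dot u) & \{0,1,4\} & 2,3 & a_1^2-a_2\\
(x_1,u,\dot u) & \{0,3,4\} & 1,2 & a_2^2-a_1a_3
\end{array}
\]

\begin{proposition}
The first two choices are always admissible. The third is admissible for costs $x^\top Qx+u^2$ with $Q\geq0$, but can fail when cross terms are allowed. The fourth can fail without cross terms.
\end{proposition}

\begin{proof}
The first two determinants are positive by the Routh-Hurwitz criterion. Without cross terms, comparing coefficients in $\cE(s)=p(s)p(-s)$ gives $a_1^2-2a_2=Q_{33}\geq0$, so the third is positive. It vanishes for the cost $(u+2x_3+4x_2+x_1)^2$, for which $p=s^3+2s^2+4s+1$. For the cost $8x_1^2+8(x_1+x_3)^2+u^2$ one finds $p=s^3+4s^2+4s+4$, and the fourth determinant vanishes.
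\end{proof}

\begin{remark}
In the last case $(s-1)p(s)=s^4+3s^3-4$, so every decaying extremal satisfies $\dot u+3u=4x_1$. An extremal with $x_1(0)=1$ and $u(0)=\dot u(0)=0$ must therefore contain a growing mode. The obstruction is a polynomial with exponents in $K$ and a Hurwitz factor of degree $n$. For one input, all obstructions are of this kind.
\end{remark}

\section{Endpoint traces and stable extremals}\label{tracesec}

\subsection{The setting}
Assume that $(A,B)$ is controllable and that $B$ has rank $m$. Let $\nu_1,\dots,\nu_m$ be the controllability indices, and fix a Brunovsk\'y flat output $y$ \cite{Brunovsky}. Then $x=\cX(D)y$ is an invertible linear function of the $y_i^{(k)}$ with $k<\nu_i$. With $u=\cU(D)y$, the pair $(x,u)$ is an invertible linear function of the $y_i^{(k)}$ with $k\leq\nu_i$. A \emph{cost} is a nonnegative quadratic form
\[
L(x,u)=x^\top Qx+2x^\top Su+u^\top Ru .
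\]
Its Euler-Lagrange operator is
\[
\cE(D)=\begin{pmatrix}\cX(-D)\\ \cU(-D)\end{pmatrix}^{\!\top}
\begin{pmatrix}Q&S\\ S^\top&R\end{pmatrix}
\begin{pmatrix}\cX(D)\\ \cU(D)\end{pmatrix},
\]
and an \emph{extremal} is a solution of $\cE(D)y=0$. We call $L$ \emph{regular} if $R>0$ and $\det\cE(i\omega)\neq0$ for all $\omega\in\R$. Positive definite costs are regular. A feedback removes $S$ without changing $y$, so varying $L$ amounts to varying the problem of \cite{FLT} within a feedback class.

For a regular cost, $\det\cE$ is even and has degree $2n$. The extremals thus form a space $E^s\oplus E^u$, where $E^s$ and $E^u$ have dimension $n$ and consist of the extremals that decay at $+\infty$ and at $-\infty$, respectively. If the state of an extremal vanishes at both ends of a finite or infinite interval, integration by parts shows that $L(x,u)=0$ there. Hence $Ru+S^\top x=0$, and then $x=0$. Consequently:
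\begin{equation}\label{stateiso}
\begin{gathered}
y\mapsto x(0)\ \text{ is bijective on $E^s$ and on $E^u$},\\
y\mapsto(x(0),x(T))\ \text{ is bijective on $E^s\oplus E^u$ for every $T>0$}.
\end{gathered}
\end{equation}

A \emph{trace} is a row $w\in\R[s]^{1\times m}$, and its value at time $t$ is $w(D)y(t)$. The linear functions of the state form the $n$-dimensional space of traces
\[
\cV=\{w\mid \deg w_i<\nu_i\ \text{ for all } i\}.
\]

\begin{definition}
A finite-dimensional space $W$ of traces is \emph{assignable} at the left end if no nonzero $w\in W$ satisfies $w(D)y=0$ for all $y\in E^s$. It is assignable at the right end if the same holds with $E^u$.
\end{definition}

Since $E^s$ is translation invariant, $W$ is assignable at the left end exactly when a basis of $W$ takes arbitrary values at $t=0$ on $E^s$. For $n$ traces at each end, this is admissibility in the sense of \cite[Definition 4.1]{FLT}.

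\begin{proposition}\label{turnprop}
Fix a regular cost and spaces of traces $W_0$ and $W_1$, with given bases.
\begin{enumerate}[label={\rm(\roman*)}]
\item Suppose that $W_0$ is assignable at the left end and $W_1$ at the right end. Then there are $T_0,C,\mu>0$ such that, for $T\geq T_0$, any values $\eta$ of $W_0$ at $0$ and of $W_1$ at $T$ are attained by an extremal with
\begin{equation}\label{turnpike}
|x(t)|+|u(t)|\leq C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)|\eta|\qquad\forall t\in[0,T].
\end{equation}
This extremal is unique if $\dim W_0=\dim W_1=n$.
\item Suppose that $W_0$ is not assignable at the left end. Then there are values of $W_0$ at $0$, and $c,\mu>0$, such that every extremal with these values satisfies $\max_{[0,T]}|x|\geq ce^{\mu T}$ for all $T\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
When both dimensions are $n$, (i) is \cite[Theorem 4.2]{FLT} for separated conditions. In general, \eqref{stateiso} lets us complete $W_0$ and $W_1$ to assignable spaces of dimension $n$ by adding elements of $\cV$, to which we give the value $0$.

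For (ii), let $w\in W_0\setminus\{0\}$ vanish on $E^s$, and prescribe $w(D)y(0)=1$. The component of $y$ in $E^u$ is then bounded away from $0$, and translation by $T-1$ expands it exponentially. Since $\max_{[0,1]}|x|$ is a norm on $E^s\oplus E^u$, the claim follows.
\end{proof}

\begin{remark}\label{allT}
If a completed problem is uniquely solvable for every $T>0$, its solution depends continuously on $T$. Then \eqref{turnpike} holds for any choice of $T_0>0$.
\end{remark}

\begin{remark}
By convexity, every extremal is the optimal trajectory between its own end states. Conditions on $u$ and its derivatives select one of these optimal trajectories. They are not constraints in a minimization over $L^2$ controls.
\end{remark}

\subsection{The possible stable spaces}
The next lemma is a form of the inverse optimality result of \cite{KJ}.

\begin{lemma}\label{inverselem}
Let $\cS$ be a $D$-invariant space of smooth $\R^m$-valued functions tending to $0$ at $+\infty$, on which $y\mapsto x(0)$ is bijective. Then $\cS=E^s$ for some positive definite cost.
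\end{lemma}

\begin{proof}
There is a matrix $F$ with $u(0)=Fx(0)$ on $\cS$. By translation invariance $u=Fx$ on $\cS$, so $A_F=A+BF$ is stable. Let $P$ be the symmetric solution of $A_F^\top P+PA_F=-I$. With $v=u-Fx$, set
\[
L=\rho|v|^2-2x^\top P(Ax+Bu)=\rho|v|^2+|x|^2-2x^\top PBv .
\]
This form is positive definite for large $\rho$. Along trajectories it differs from $\rho|v|^2$ by the total derivative of $x^\top Px$, so the elements of $\cS$ are extremals. Equality of dimensions gives $\cS=E^s$.
\end{proof}

Now let $m=1$. We normalize $y$ and $L$ so that $R=1$ and $u=\chi(D)y$, where $\chi(s)=\det(sI-A)$. For a regular cost,
\[
\cE(D)=\Phi(-D^2)=p(D)p(-D),\qquad E^s=\ker p(D).
\]
Here $\Phi$ is monic of degree $n$ and positive on $[0,\infty)$, and $p$ is real, monic and Hurwitz. We identify a finite set $K\subset\N=\{0,1,\dots\}$ with the span of the $s^k$, $k\in K$, whose elements are said to be \emph{supported in $K$}. Then
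\begin{equation}\label{divcrit}
K\text{ is assignable}\iff p\text{ divides no nonzero polynomial supported in }K .
\end{equation}
This holds at either end, because $\cE$ is even.

\begin{lemma}\label{Qlem}
Let $m=1$ and $S=0$. Then $\Phi(\omega^2)=|\chi(i\omega)|^2+\Psi(\omega^2)$, where $\deg\Psi\leq n-1$ and $\Psi\geq0$ on $[0,\infty)$. The polynomials $\Psi$ obtained from $Q>0$ are exactly those of degree $n-1$ that are positive on $[0,\infty)$.
\end{lemma}

\begin{proof}
We have $\Psi(\omega^2)=\cX(i\omega)^*Q\cX(i\omega)$, which gives the direct statements. Conversely, let $\Psi$ have degree $n-1$ and be positive on $[0,\infty)$. For small $\varepsilon>0$, spectral factorization gives $\Psi(\omega^2)-\varepsilon\sum_{k<n}\omega^{2k}=|c(i\omega)|^2$ with $c$ real of degree $n-1$. Take $x^\top Qx=(c(D)y)^2+\varepsilon\sum_{k<n}(y^{(k)})^2$.
\end{proof}

\section{Gaps and moments}\label{momentsec}

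\begin{definition}
Let $K\subset\N$ be finite and nonempty, with $g_\pm$ as in the introduction. Set
\[
\kappa(K)=|K|-1+\min(g_+,g_-)=\max K-\min K-\max(g_+,g_-).
\]
We call $K$ \emph{unmixed} if $\min(g_+,g_-)=0$. If $|K|\geq2$, we denote by $\ell$ the difference between the two largest elements of $K$.
\end{definition}

Condition \eqref{rule} reads $n>\kappa(K)$. Under it, $K$ lies in an unmixed set with $n$ elements: fill the gaps of the less frequent parity, then add consecutive integers above $\max K$.

\subsection{A representation of the extremals}
In this section $\Phi(\xi)=\xi^n+\Phi_1\xi^{n-1}+\cdots$ is any polynomial that is positive on $[0,\infty)$, and the extremals are the solutions of $\Phi(-D^2)y=0$. Let $\sigma$ be one of the three measures
\[
\frac{\dd\omega}{2\pi}\quad(\text{with } T=\infty),\qquad
\frac1T\sum_{j\in\mathbb Z}\delta_{2j\pi/T},\qquad
\frac1T\sum_{j\in\mathbb Z}\delta_{(2j+1)\pi/T}.
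\]
In integrals we write $\xi=\omega^2$. For a real polynomial $b$ of degree less than $n$, set
\[
y_b(t)=\int e^{i\omega t}\,\frac{b(\xi)}{\Phi(\xi)}\,\dd\sigma(\omega).
\]
Let $b_j$ be the remainder of $\xi^jb$ modulo $\Phi$, and expand $b/\Phi=\sum_{j\geq0}c_j\xi^{-j-1}$ at infinity.

\begin{lemma}\label{replem}
The map $b\mapsto y_b|_{(0,T)}$ is a bijection onto $E^s$ for the first measure. For the second and third measures, it is a bijection onto the extremals satisfying $y(T-t)=y(t)$ and $y(T-t)=-y(t)$, respectively. Moreover,
\begin{equation}\label{jets}
y_b^{(2j)}(0^+)=(-1)^j\int\frac{b_j}{\Phi}\,\dd\sigma,\qquad
y_b^{(2j+1)}(0^+)=\frac{(-1)^{j+1}}{2}\,c_j .
\end{equation}
\end{lemma}

\begin{proof}
The function $y_b$ is real, even and continuous. By Fourier inversion or Poisson summation, $\int e^{i\omega t}\dd\sigma=\delta_0$ on $(-T,T)$. Hence $y_b$ is an extremal on $(0,T)$. The identity $\xi b_j/\Phi=c_j+b_{j+1}/\Phi$ gives
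\[
-\ddot y_{b_j}=c_j\delta_0+y_{b_{j+1}}\qquad\text{on }(-T,T).
\]
So $(-D^2)^jy_b=y_{b_j}$ on $(0,T)$, and the odd function $\dot y_{b_j}$ jumps by $-c_j$ at $0$. This proves \eqref{jets}, which in turn gives injectivity. For the first measure $y_b$ tends to $0$ at infinity. For the other two, $y_b(t+T)=\pm y_b(t)$, so $y_b(T-t)=\pm y_b(t)$. Surjectivity follows by counting dimensions.
\end{proof}

For $0\leq k\leq n-1$, let $M_k=\int\xi^k\Phi^{-1}\dd\sigma$. If $I,J\subset\N$ have $q$ elements each and $\max I+\max J\leq n-1$, then
\begin{equation}\label{TP}
\det(M_{i+j})_{j\in J,\,i\in I}
=\frac1{q!}\int\det(\xi_a^{\,j})_{a,j}\det(\xi_a^{\,i})_{a,i}\prod_{a=1}^q\frac{\dd\sigma(\omega_a)}{\Phi(\xi_a)}>0 .
\end{equation}
This is the basic composition formula \cite{Karlin}. The integral is positive because generalized Vandermonde determinants are positive at increasing positive nodes, and $\sigma$ has infinite support.

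\subsection{Two sufficient conditions}
Say that a set $K$ with $n$ elements is \emph{poised} if it is assignable and if, for every $T>0$, the values of $y^{(k)}(0)$ and $y^{(k)}(T)$, $k\in K$, determine a unique extremal.

Since $\Phi(0)\neq0$, the operator $D$ is bijective on $E^s$ and on $E^s\oplus E^u$. Poisedness is therefore invariant under translations of $K$. If an extremal has zero data at both ends, so do its symmetric and antisymmetric parts about $T/2$. By Lemma~\ref{replem}, $K$ is poised as soon as, for each $\sigma$,
\begin{equation}\label{goal}
y_b^{(k)}(0^+)=0\quad\forall k\in K\qquad\Longrightarrow\qquad b=0 .
\end{equation}

\begin{proposition}\label{unmixedprop}
Every unmixed set with $n$ elements is poised.
\end{proposition}

\begin{proof}
Translate $K$ so that its gaps are even and $\min K\in\{0,1\}$. Then
\[
K=\{1,3,\dots,2r-1\}\cup2J,\qquad J\subset\{0,\dots,r\},\qquad|J|=n-r,
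\]
for some $r\geq0$. By \eqref{jets}, the odd conditions in \eqref{goal} give $c_0=\dots=c_{r-1}=0$, that is, $b=\sum_{i<n-r}\beta_i\xi^i$. Then $b_j=\xi^jb$ for $j\leq r$, and the even conditions read $\sum_i M_{i+j}\beta_i=0$ for $j\in J$. By \eqref{TP}, $b=0$.
\end{proof}

The inequality $\Phi(\xi)\geq\xi^n$ is Kalman's inequality for a chain of integrators. It allows one more condition in the following cases.

\begin{proposition}\label{extraprop}
Assume that $\Phi(\xi)\geq\xi^n$ on $[0,\infty)$ and that $\kappa(K)=n$. Then $K$ is contained in a poised set in each of the following cases:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\ell\geq2$ and $g_+\geq g_-$;
\item $\ell\geq3$, $g_-\geq g_+$, and either $\Phi_1>0$ or $K$ contains integers of both parities.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $d=\max K$.

(i) Fill all the gaps whose parity is opposite to that of $d$, except $d-1$. The resulting set has $\kappa(K)=n$ elements. After a translation it is
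\[
\{1,3,\dots,2r-1\}\cup2J\cup\{2r+2\},\qquad J\subset\{0,\dots,r\},\qquad |J|=q:=n-1-r .
\]
As before, the odd conditions in \eqref{goal} give $b=\sum_{i\leq q}\beta_i\xi^i$, and the conditions in $2J$ give
\begin{equation}\label{orth}
\sum_{i=0}^qM_{i+j}\beta_i=0\qquad\forall j\in J .
\end{equation}
Since $b_{r+1}/\Phi=\xi^{r+1}b/\Phi-\beta_q$, the last condition is \eqref{orth} for $j=r+1$, provided we define
\[
M_n=\int\Big(\frac{\xi^n}{\Phi}-1\Big)\dd\sigma .
\]
This integral converges. It is negative because $\Phi-\xi^n$ is a nonzero polynomial that is nonnegative on $[0,\infty)$.

The square matrix $H=(M_{i+j})$, with $j\in J\cup\{r+1\}$ and $0\leq i\leq q$, thus has a negative bottom right entry. By \eqref{TP}, every minor avoiding this entry is positive. Any such matrix has a negative determinant, by induction on its size. Indeed, the Desnanot-Jacobi identity reads
\[
\det H\,\det H_{\circ}=\det H_{\rm NW}\det H_{\rm SE}-\det H_{\rm NE}\det H_{\rm SW},
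\]
where $H_\circ$ is the central submatrix and the other four are the corner submatrices of size one less than $H$. Here $\det H_{\rm SE}<0$ by induction, and the other four minors are positive. Hence $\det H<0$ and $b=0$.

(ii) Fill all the gaps with the parity of $d$, except $d-2$. Since $d-1$ remains a gap, the resulting set is, after a translation,
\[
\{1,3,\dots,2r-1\}\cup2J\cup\{2r+3\},\qquad J\subset\{0,\dots,r\},\qquad|J|=q:=n-1-r .
\]
We have $q\geq1$ exactly when $K$ contains both parities. Again $\deg b\leq q$ and \eqref{orth} holds. Suppose that $b\neq0$. By Cramer's rule and \eqref{TP}, the $\beta_i$ are nonzero and alternate in sign. Normalize $\beta_q=1$, and put $\beta_{-1}=0$. Then $c_{r+1}=\beta_{q-1}-\Phi_1$. The inequality $\Phi\geq\xi^n$ gives $\Phi_1\geq0$, so $c_{r+1}<0$ under our hypothesis. By \eqref{jets}, this contradicts $y_b^{(2r+3)}(0^+)=0$.
\end{proof}

\section{Sparse polynomials with many stable zeros}\label{sparsesec}

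All polynomials in this section are real. A zero is called \emph{stable} if its real part is negative, and zeros are counted with multiplicity. In view of \eqref{divcrit}, we look for polynomials supported in $K$ with many stable zeros.

\begin{lemma}\label{phaselem}
Let $\min K=0$ and $d=\max K\geq1$, and let $N\in\{\kappa(K)-1,\kappa(K)\}$. There is a polynomial $f=s^d+f_1s^{d-1}+f_2s^{d-2}+\cdots$, supported in $K$, with exactly $N$ stable zeros $\lambda_1,\dots,\lambda_N$. If $g_+>g_-$ and $N=\kappa(K)$, one can also arrange that
\begin{equation}\label{overshoot}
f_1<0,\qquad\text{or}\qquad f_1=0\ \text{ and }\ f_2+\sum_{k=1}^N\lambda_k^2>0 .
\end{equation}
\end{lemma}

\begin{proof}
Set $\gamma=d-N\geq\max(g_+,g_-)$ and $I=d-2\gamma$. Since $g_\pm\leq\lfloor d/2\rfloor$, we have $N\geq\lceil d/2\rceil-1$. If $I\leq0$, then also $N\leq d/2$, and one of the polynomials $s^d\pm1$ has exactly $N$ stable zeros. Assume from now on that $I\geq1$.

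For $\omega>0$, write $f(i\omega)/(i\omega)^d=U(\omega)+iV(\omega)$. The function $U$ is an arbitrary real combination, with $U(\infty)=1$, of the powers $\omega^{k-d}$ with $k\in K$ and $k\equiv d \bmod 2$. There are $\lfloor d/2\rfloor+1-g_+$ such powers. The function $V$ is an arbitrary real combination of the other $\lfloor(d-1)/2\rfloor+1-g_-$ powers.

By Descartes' rule, a nontrivial combination of $j+1$ powers that vanishes at $j$ given positive points has no zero coefficient and no other positive zero, and these $j$ zeros are simple. Fix $\omega_0>\omega_1>\dots>\omega_I=0$. We require $U$ to vanish at the $\omega_j$ with $j$ odd, and $V$ at those with $j$ even, for $1\leq j\leq I-1$. This prescribes $\lfloor d/2\rfloor-\gamma$ zeros for $U$ and $\lfloor(d-1)/2\rfloor-\gamma$ zeros for $V$, so enough powers are available. We use exactly one more power than the number of zeros, and we include $k=d$ and $k=0$. (If $d$ is even, both belong to $U$, which uses at least two powers because $I\geq2$.) Choose the sign of $V$ so that $V<0$ on $(\omega_1,\omega_0)$.

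Then $f$ has no zero on the imaginary axis. The continuous argument of $U+iV$ that vanishes at infinity is
\[
\Theta(\omega)=\sum_{f(\lambda)=0}\arctan(\lambda/\omega).
\]
As $\omega$ decreases from $\omega_0$, the point $U+iV$ passes clockwise through consecutive quadrants. Thus $-j\pi/2<\Theta<-(j-1)\pi/2$ on $(\omega_j,\omega_{j-1})$ for $1\leq j\leq I$. If $f$ has $N'$ stable zeros, then $-\frac2\pi\Theta(0^+)=2N'-d$. This integer lies in $[I-1,I]$ and has the parity of $I$. It therefore equals $I$, and $N'=N$.

Suppose now that $\gamma=g_+>g_-$. Then $I\geq1$, because $g_+\leq\lfloor(d-1)/2\rfloor$. One more power is available for $V$, and we use it to make $V$ vanish at $\omega_0$ as well. The count above is unchanged, and $V>0$ on $(\omega_0,\infty)$. Since $V=-f_1/\omega+\mathrm O(\omega^{-3})$, we get $f_1\leq0$.

Assume that $f_1=0$. For $\Rea\lambda\neq0$ one has
\[
\int_0^\infty\big(\omega\arctan(\lambda/\omega)-\lambda\big)\,\dd\omega=-\frac\pi4\operatorname{sgn}(\Rea\lambda)\,\lambda^2 ,
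\]
by direct integration for real $\lambda$ and then by analytic continuation. The zeros of $f$ have sum $0$, and their squares have sum $-2f_2$. Hence
\[
\int_0^\infty\omega\,\Theta(\omega)\,\dd\omega=\frac\pi2\Big(f_2+\sum_{k=1}^N\lambda_k^2\Big).
\]
Replace $V$ by $\tau V$ and let $\tau\to+\infty$. On $(0,\omega_0)$, $\Theta$ stays bounded. On $(\omega_0,\infty)$, $\Theta=\arctan(\tau V/U)$ is positive and increases to $\pi/2$. The integral thus tends to $+\infty$, and \eqref{overshoot} holds for large $\tau$.
\end{proof}

A real polynomial of degree $N$ has real factors of degrees $N-2,N-4,\dots$ Therefore, for any $K$ and any $1\leq n\leq\kappa(K)$,
\begin{equation}\label{factor}
\text{some nonzero polynomial supported in $K$ has a Hurwitz factor of degree $n$.}
\end{equation}

For costs without cross term, the factor must also satisfy Kalman's inequality. Call a monic Hurwitz polynomial $p$ of degree $n$ \emph{strictly Kalman} if $\Pi(z)=\prod_{p(\lambda)=0}(1+\lambda^2z)$ satisfies $\Pi'(0)>0$ and $\Pi>1$ on $(0,\infty)$. Since $|p(i\omega)|^2=\xi^n\Pi(1/\xi)$, this means that $|p(i\omega)|^2-\xi^n$ has degree $n-1$ in $\xi=\omega^2$ and is positive on $[0,\infty)$. The property is preserved when all zeros are multiplied by the same positive number.

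For $|K|\geq2$, consider the condition
\begin{equation}\label{star}
\ell\geq3,\qquad\text{or}\qquad\ell=2\ \text{ and }\ g_+\geq g_- .
\end{equation}

\begin{lemma}\label{kalmanlem}
Suppose that $1\leq n<\kappa(K)$, or that $1\leq n=\kappa(K)$ and \eqref{star} fails. Then some nonzero polynomial supported in $K$ has a strictly Kalman factor of degree $n$.
\end{lemma}

\begin{proof}
We may assume that $\min K=0$. Let $d=\max K$ and $K'=K\setminus\{d\}$. We combine slow zeros coming from $K'$ with fast zeros created by the term $s^d$.

\emph{Step 1: splitting the degree.} Counting the $\ell-1$ top gaps gives $\kappa(K)-\kappa(K')=\lceil\ell/2\rceil$, with one exception. If $\ell$ is even and $g_+\geq g_-$, the difference is $\ell/2+1$, and $g_+(K')>g_-(K')$. Under our hypothesis we can therefore write $n=N+h$, with $0\leq N\leq\kappa(K')$ and $h\geq1$, in one of two ways:
\begin{enumerate}[label=(\Alph*)]
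\item $h=1$ or $2h<\ell$;
\item $2h=\ell\geq4$, $N=\kappa(K')$ and $g_+(K')>g_-(K')$.
\end{enumerate}
Case (B) is needed only when $n=\kappa(K)-1$ in the exceptional case.

\emph{Step 2: the polynomial.} Apply Lemma~\ref{phaselem} to $K'$. It gives $f$ of degree $d-\ell$ whose number of stable zeros is at least $N$ and has the parity of $N$. If $K'=\{0\}$, take $f=1$. In case (B) we also require \eqref{overshoot}. The numbers
\[
\zeta_j=-e^{i\pi(h+1-2j)/\ell},\qquad1\leq j\leq h,
\]
are distinct, stable and closed under conjugation, and $\zeta_j^\ell=\theta:=(-1)^{\ell+h+1}$. Set
\[
f_\varepsilon(s)=f(s)-\theta\varepsilon^\ell s^d,
\]
which is supported in $K$. For $s=\zeta/\varepsilon\neq0$, the equation $f_\varepsilon(s)=0$ reads
\begin{equation}\label{fast}
\zeta^\ell=\theta\big(1+f_1\varepsilon/\zeta+f_2\varepsilon^2/\zeta^2+\cdots\big).
\end{equation}
For small $\varepsilon$, it has solutions $\zeta_j(\varepsilon)$, analytic in $\varepsilon$, with $\zeta_j(0)=\zeta_j$. Among the zeros of $f_\varepsilon$ near the stable zeros of $f$, choose $N$ zeros $\lambda_k(\varepsilon)$ closed under conjugation. They stay in a compact subset of the open left half-plane. For small $\varepsilon>0$, the $\zeta_j(\varepsilon)/\varepsilon$ and the $\lambda_k(\varepsilon)$ are the zeros of a real Hurwitz factor of $f_\varepsilon$ of degree $n$. After multiplying these zeros by $\varepsilon$, we have to study
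\[
\Pi_\varepsilon(z)=\prod_{j=1}^h\big(1+\zeta_j(\varepsilon)^2z\big)\prod_{k=1}^N\big(1+\varepsilon^2\lambda_k(\varepsilon)^2z\big).
\]

\emph{Step 3: small $z$.} In case (A), the coefficients of $z^0,\dots,z^h$ in $\Pi_0=\prod_j(1+\zeta_j^2z)$ are positive. This is clear if $h=1$. If $2h<\ell$, the Gaussian binomial theorem gives the coefficient of $z^k$ as
\[
\prod_{j=1}^k\frac{\sin(2\pi(h+1-j)/\ell)}{\sin(2\pi j/\ell)}>0 .
\]
In case (B), $\Pi_0=1+z^h$ with $h\geq2$. If $f_1<0$, then \eqref{fast} gives $\zeta_j(\varepsilon)^2=\zeta_j^2+\varepsilon f_1\zeta_j/h+\mathrm O(\varepsilon^2)$. If $f_1=0$, it gives $\zeta_j(\varepsilon)^2=\zeta_j^2+\varepsilon^2f_2/h+\mathrm O(\varepsilon^3)$. Put $\delta=\varepsilon$ in the first case and $\delta=\varepsilon^2$ in the second. All coefficients of $\Pi_\varepsilon-\Pi_0$ are then $\mathrm O(\delta)$, and $\Pi_\varepsilon'(0)/\delta$ tends to
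\[
\frac{f_1}{h}\sum_j\zeta_j>0\qquad\text{or}\qquad f_2+\sum_k\lambda_k^2>0,
\]
respectively. Hence, in both (A) and (B), there is $z_0>0$ such that $\Pi_\varepsilon'(0)>0$ and $\Pi_\varepsilon>1$ on $(0,z_0]$ for all small $\varepsilon>0$.

\emph{Step 4: the remaining $z$.} The $\lambda_k(\varepsilon)^2$ stay in a compact subset of $\C\setminus(-\infty,0]$. So the second product in $\Pi_\varepsilon$ is bounded below on $[0,\infty)$ by a positive constant independent of $\varepsilon$. The first product is at least $z^h/2$ for large $z$, uniformly for small $\varepsilon$. Thus $\Pi_\varepsilon>1$ on a fixed interval $[z_1,\infty)$. On $[z_0,z_1]$, $\Pi_\varepsilon$ converges uniformly to $\Pi_0>1$. The factor is therefore strictly Kalman for small $\varepsilon>0$.
\end{proof}

\section{The classification theorems}\label{mainsec}

\subsection{Relations satisfied by stable extremals}
We return to arbitrary $m$. Call a trace $w$ \emph{primitive} if its entries are coprime. For $w\neq0$, let $\rho(w)$ be the number of integers $j\geq0$ with $s^jw\in\cV$. Thus $\rho(w)=0$ if $w\notin\cV$, and $\rho(e_i)=\nu_i$ for the $i$-th coordinate row $e_i$.

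\begin{lemma}\label{killlem}
Let $w$ be primitive, and let $q$ be a real Hurwitz polynomial of degree $\rho(w)$, with $q=1$ if $\rho(w)=0$. Then $qw$ vanishes on $E^s$ for some positive definite cost.
\end{lemma}

\begin{proof}
Write $\rho=\rho(w)$. Let $Z\subset\R^n$ be spanned by the initial states of the functions $e^{\lambda t}v$ with $\lambda<0$, $v\in\R^m$ and $w(\lambda)v=0$. A trace $c\in\cV$ vanishes on $Z$ if and only if $c(\lambda)$ is proportional to $w(\lambda)$ for all $\lambda<0$. Since $w$ is primitive, this means that $c=\psi w$ for a polynomial $\psi$, whose degree must be less than $\rho$. Hence $\dim Z=n-\rho$. Let $\cS'$ be spanned by $n-\rho$ of these functions whose initial states form a basis of $Z$.

Choose a polynomial column $a$ with $wa=1$, and set $\cS=\cS'+a(D)\ker q(D)$. This space is $D$-invariant, consists of decaying functions, and is annihilated by $q(D)w(D)$. Suppose that $y=y'+a(D)z$ has zero initial state, where $y'\in\cS'$ and $q(D)z=0$. We have $w(D)y=z$ and $s^jw\in\cV$ for $j<\rho$, so $z^{(j)}(0)=0$ for $j<\rho$. Hence $z=0$, and then $y'=0$. Thus $\dim\cS=n$, the map $y\mapsto x(0)$ is bijective on $\cS$, and Lemma~\ref{inverselem} applies.
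\end{proof}

\begin{proposition}\label{ranktwo}
Let $W$ be assignable at the left end for every positive definite cost, and suppose that $W$ contains two rows independent over $\R(s)$. Then $W\subset\phi\cV$, where $\phi$ is the greatest common divisor of all entries of all elements of $W$.
\end{proposition}

\begin{proof}
Let $\widetilde W=\phi^{-1}W$ and $k=\dim W$. Evaluation at $\lambda\in\C$, as a map $\widetilde W\otimes\C\to\C^m$, has rank at least $1$ for every $\lambda$ and at least $2$ outside a finite set. The algebraic set $\{(w,\lambda)\mid w(\lambda)=0\}$ therefore has dimension at most $k-1$. Its projection lies in a proper algebraic subset of $\widetilde W\otimes\C$, so the primitive rows are dense in $\widetilde W$. If one of them, say $w$, were outside $\cV$, then $\rho(w)=0$. By Lemma~\ref{killlem}, $w$ and hence $\phi w\in W$ would vanish on $E^s$ for some positive definite cost. So all these rows lie in $\cV$, and $\widetilde W\subset\cV$ by density.
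\end{proof}

\subsection{Arbitrary costs}

\begin{theorem}\label{mainth}
Let $K_1,\dots,K_m\subset\N$ be finite and not all empty. Let $W$ be spanned by the traces $y_i^{(k)}$, $k\in K_i$. The following are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $W$ is assignable at both ends for every regular cost;
\item $W$ is assignable at the left end for every positive definite cost;
\item one of the following holds:
\begin{enumerate}[label={\rm(\alph*)}]
\item there is $k\geq0$ such that $K_i\subset\{k,\dots,k+\nu_i-1\}$ for all $i$;
\item only one $K_i$ is nonempty, and it satisfies $|K_i|+\min(g_+,g_-)\leq\nu_i$.
\end{enumerate}
\end{enumerate}
Assume {\rm(a)}, or {\rm(b)} with $m=1$. Then, for every regular cost and every $T>0$, these traces can be given arbitrary values at $0$ and at $T$. The extremal can be chosen to satisfy \eqref{turnpike}, with any $T_0>0$, and it is unique if $\dim W=n$.
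\end{theorem}

When only one $K_i$ is nonempty, (a) implies (b). For $m=1$, condition (iii) is therefore exactly \eqref{rule}.

\begin{proof}
Clearly (i) implies (ii). Assume (ii). If two of the $K_i$ are nonempty, Proposition~\ref{ranktwo} applies with $\phi=s^k$, where $k=\min\bigcup_iK_i$, and gives (a). Suppose that only $K_i$ is nonempty and that (b) fails, so that $\nu_i\leq\kappa(K_i)$. By \eqref{factor}, some $f\neq0$ supported in $K_i$ has a Hurwitz factor $q$ of degree $\nu_i$. Lemma~\ref{killlem} with $w=e_i$ shows that $fe_i\in W$ vanishes on $E^s$ for some positive definite cost. This contradiction proves (iii).

Assume (a), so that $W\subset s^k\cV$. By hyperbolicity, $D^k$ is bijective on $E^s$ and on $E^u$. Then \eqref{stateiso} shows that $s^k\cV$ is assignable at both ends, and that its two-point problem is uniquely solvable for every $T>0$.

Assume (b). The space $\{y_i\mid y\in E^s\}$ is $D$-invariant, so it equals $\ker p(D)$ for a real monic Hurwitz polynomial $p$. By \eqref{stateiso}, $\deg p\geq\nu_i>\kappa(K_i)$. Hence $K_i$ lies in an unmixed set with $\deg p$ elements. Proposition~\ref{unmixedprop}, applied with $\Phi(\omega^2)=|p(i\omega)|^2$, shows that no nonzero polynomial supported in $K_i$ annihilates $\ker p(D)$. So $W$ is assignable at the left end. The right end is treated in the same way after reversing time. If $m=1$, this unmixed set is poised for $\cE$ itself. In both cases, the last assertions follow from Proposition~\ref{turnprop} and Remark~\ref{allT}.
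\end{proof}

\begin{remark}
The theorem also covers order drop. For $m=1$, take any semidefinite weights for which $\cE$ is hyperbolic, of order $2N$. Proposition~\ref{unmixedprop} shows that $K$ can be prescribed at both ends, for every $T>0$, whenever $N>\kappa(K)$. For any $m$, suppose that all $\nu_i\geq2$, and consider the cheap-control costs $x^\top Qx$ with $Q>0$. These are exactly the positive definite costs for the indices $\nu_i-1$. Theorem~\ref{mainth} applies to them with $\nu_i$ replaced by $\nu_i-1$.
\end{remark}

\begin{remark}
For $m=1$, the result has two algebraic forms. First, $\kappa(K)$ is the largest number of stable zeros of a nonzero real polynomial supported in $K$. Second, let $\pi=(\pi_1,\dots,\pi_n)$ be a partition. The Schur polynomial $s_\pi$ is nonzero at the zeros of every real Hurwitz polynomial of degree $n$ if and only if $\{\pi_j+n-j\mid1\leq j\leq n\}$ is unmixed. Indeed, $s_\pi$ is up to sign the determinant of the corresponding monomials modulo $p$.
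\end{remark}

With several inputs, we can classify all full systems of linear conditions, not only those made of derivatives.

\begin{theorem}\label{rigidth}
Let $m\geq2$, and let $W$ be any $n$-dimensional space of traces. Then $W$ is assignable at the left end for every positive definite cost if and only if $W=\phi\cV$, where $\phi$ is a real polynomial with no zero in the open left half-plane. The conditions are then equivalent to prescribing $\phi(D)x(0)$, and they are assignable at the left end for every regular cost.
\end{theorem}

\begin{proof}
Assume that $W$ is assignable for every positive definite cost. Suppose first that all its rows are proportional over $\R(s)$. Then $W=W'w$, where $w$ is primitive and $W'\subset\R[s]$ has dimension $n$. Since $m\geq2$, we have $n>\max_i\nu_i\geq\rho(w)$. So $W'$ contains a nonzero multiple of $(s+1)^{\rho(w)}$, which contradicts Lemma~\ref{killlem}. Proposition~\ref{ranktwo} therefore applies, and $W=\phi\cV$ by equality of dimensions.

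By \eqref{stateiso}, $\phi\cV$ is assignable at the left end if and only if $\phi(D)$ is injective on $E^s$. This holds for every regular cost if $\phi$ has no stable zero. Suppose that $\phi$ has a stable zero $\lambda$. Since $n\geq2$, pole placement gives a real $F$ such that $A+BF$ is stable and has $\lambda$ as an eigenvalue. By Lemma~\ref{inverselem}, the closed-loop trajectories form the space $E^s$ of a positive definite cost, and $\phi(D)$ is not injective on it.
\end{proof}

\subsection{Costs without cross term}

\begin{theorem}\label{kalmanth}
Let $m=1$ and $|K|\geq2$. Consider the costs $x^\top Qx+Ru^2$ with $Q>0$ and $R>0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $n>\kappa(K)$, then $K$ is assignable for all these costs.
\item If $n<\kappa(K)$, or if $n=\kappa(K)$ and \eqref{star} fails, then $K$ is not assignable for one of these costs.
\item If $n=\kappa(K)$, \eqref{star} holds and $A$ has real spectrum, then $K$ is assignable for all these costs. It is assignable for all regular costs with $S=0$, unless $A$ is nilpotent and all elements of $K$ have the same parity.
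\end{enumerate}
For the costs covered by {\rm(i)} and {\rm(iii)}, the traces can be given arbitrary values at both ends for every $T>0$, by an extremal satisfying \eqref{turnpike} with any $T_0>0$.
\end{theorem}

\begin{proof}
Statement (i) is contained in Theorem~\ref{mainth}.

(ii) By Lemma~\ref{kalmanlem}, some $f\neq0$ supported in $K$ has a strictly Kalman factor $p$ of degree $n$. For $\tau>0$, the polynomial $p_\tau(s)=\tau^np(s/\tau)$ divides $f(s/\tau)$, which is also supported in $K$. With $\xi=\omega^2$, there are $c,C>0$ such that
\[
|p_\tau(i\omega)|^2-\xi^n\geq c\big(\tau^2\xi^{n-1}+\tau^{2n}\big),\qquad
\big||\chi(i\omega)|^2-\xi^n\big|\leq C\big(\xi^{n-1}+1\big).
\]
For large $\tau$, the polynomial $|p_\tau(i\omega)|^2-|\chi(i\omega)|^2$ thus has degree $n-1$ in $\xi$ and is positive on $[0,\infty)$. By Lemma~\ref{Qlem}, some $Q>0$ gives $\cE(s)=p_\tau(s)p_\tau(-s)$. By \eqref{divcrit}, $K$ is not assignable for this cost.

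(iii) Let $\alpha_1,\dots,\alpha_n\in\R$ be the eigenvalues of $A$. For a regular cost with $S=0$, Lemma~\ref{Qlem} gives
\[
\Phi(\xi)\geq\prod_j(\xi+\alpha_j^2)\geq\xi^n\quad\text{on }[0,\infty),\qquad\Phi_1\geq\sum_j\alpha_j^2 .
\]
The last inequality is strict if $Q>0$. Hence $\Phi_1>0$ if $Q>0$ or if $A$ is not nilpotent. Under \eqref{star}, one of the two cases of Proposition~\ref{extraprop} applies, outside the stated exception. So $K$ lies in a poised set, and we conclude by Proposition~\ref{turnprop} and Remark~\ref{allT}.
\end{proof}

\begin{remark}
Neither restriction in (iii) can be removed. If $A$ is nilpotent and all elements of $K$ have the same parity, then $\kappa(K)=n$ means that $\max K-\min K=2n$. For the regular cost $y^2+u^2$, the polynomial $s^{\min K}\cE(s)=s^{\min K}(1+(-1)^ns^{2n})$ is supported in $K$, so $K$ is not assignable.

For the oscillator $\ddot y+y=u$, the set $K=\{0,3\}$ satisfies $\kappa(K)=n=2$ and \eqref{star}. The cost $\frac54y^2+\frac12\dot y^2+u^2$ gives $p=s^2+as+a^2$ with $a^2=\frac32$. This polynomial divides $s^3-a^3$, so $K$ is not assignable.
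\end{remark}

\section{Conclusion and perspectives}

For sets of derivatives of the flat output, admissibility under all regular costs can be decided from the orders and the controllability indices alone. With one input, each pair of gaps of opposite parities uses up one stable mode, and excluding cross terms recovers at most one mode. With several inputs, the freedom to choose the stable directions leaves only scalar filters of the state among full systems of conditions.

Three questions are not settled here. For costs without cross term and one input, the borderline case $n=\kappa(K)$ under \eqref{star} depends on $A$ when the spectrum is not real. For such costs and several inputs, the sufficient conditions of Theorems~\ref{mainth} and~\ref{rigidth} remain valid, but we do not have a classification. Finally, two different sets satisfying \eqref{rule} may be used at the two ends when $T$ is large, by Proposition~\ref{turnprop}. We do not know which such pairs are solvable for every $T>0$ and all weights.

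\end{document}
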